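# Two-Level Preconditioning of Optimal Order for Plane Anisotropic Problems and Elements of Any Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a triangulation of a plane polygon with $N_0$ triangles be refined uniformly into $N=N_0n^2$ triangles. We consider Lagrange elements of any fixed degree $p$ for a symmetric scalar second order problem whose coefficients are constant on each coarse triangle. We construct a preconditioner whose condition number is bounded in terms of $p$ alone. No assumption is made on the angles of the triangles, the strength or direction of the anisotropy, or the jumps of the coefficients. With $N_c=N_0n\log_2 2n$, it is set up in $O(N+N_c^{3/2})$ and applied in $O(N+N_c\log N_c)$ arithmetic operations. Hence it is of optimal order on every fixed coarse mesh.

We also show that, for every $p$, Poisson's equation on a suitable triangulation of a square with holes, with $O(m^2)$ triangles, encodes any nonsingular dense system of order $m$. A solver of almost linear cost on all coarse meshes would therefore solve dense systems at almost quadratic cost.

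## 1. Introduction

A finite element mesh is often obtained by uniform refinement of a coarse triangulation which describes the domain and the materials. For such meshes Axelsson and Gustafsson [1] sought a method with a bounded cost per unknown for any degree of approximation, also for discontinuous and anisotropic coefficients. Their estimates contain element constants which depend on the shape of the triangles and on the anisotropy, and their cost is bounded only down to a certain mesh size.

For linear elements in the plane these restrictions were later removed. The constant in the strengthened C-B-S inequality satisfies $\gamma^2\le 3/4$ for all triangles and all tensors [15], and the block belonging to the new nodes has uniformly good preconditioners [2], [3]. The algebraic multilevel iteration [4] is then of optimal order.

For $p\ge2$ this argument breaks down. Already for quadratic elements, $\gamma$ is not bounded away from one for the standard hierarchical splittings. Kraus, Lymbery and Margenov [10] found a robust splitting for the orthotropic case, and developed further multilevel methods for quadratic elements in [11]. Tensor product methods [8] cover anisotropy aligned with the mesh. The two-level analysis for nonaligned meshes in [17] concerns linear elements. The reduction to graph Laplacians in [5] applies to any degree, but needs well shaped elements and a scalar coefficient. We know of no earlier method which is proved to be of optimal order for some $p\ge2$, uniformly in piecewise constant tensors and in the shapes of the coarse triangles.

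The difficulty can be described heuristically as follows. In the limit of strong anisotropy, a smooth function which is constant in the strong direction has no energy, but its interpolant in general has energy of order $h^{2p}$. Passing from mesh size $h$ to $mh$ multiplies this energy by about $m^{2p}$. A multilevel iteration of linear cost can compensate only for a factor below $m^4$.

We therefore use another kind of coarse level. The method rests on three facts.

(i) On a square of $M\times M$ mesh cells, the functions of low energy are approximated by a space of dimension $O(M)$. This space is spanned by functions supported in narrow strips along the strong direction.

(ii) If the squares grow in proportion to their distance from the coarse edges, there are only $O(n\log 2n)$ strips in a coarse triangle. All estimates then take place inside a single material.

(iii) Strips from neighboring squares do not cross. The coarse matrix therefore has the separators of a planar graph, and it can be factorized at negligible cost.

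The main results are Theorems 4.1 and 5.1. In Section 6 we examine the dependence of the cost on the coarse mesh.

## 2. Preliminaries

Let $\Omega$ be a bounded, connected Lipschitz polygon, possibly with holes. Let a conforming triangulation of $\Omega$ with $N_0$ nondegenerate triangles $K$ be given, and put

$$a(u,v)=\int_\Omega(\nabla u\cdot\mathbf a\nabla v+buv).\tag{2.1}$$

On each $K$, the matrix $\mathbf a$ is constant, symmetric and positive definite, and $b$ is a nonnegative constant. A homogeneous Dirichlet condition is imposed on a nonempty union of coarse boundary edges.

Every $K$ is divided into $n^2$ congruent small triangles. Let $V$ be the space of continuous functions which are polynomials of degree at most $p$ on each small triangle and satisfy the Dirichlet condition. We use equally spaced Lagrange nodes, write $I$ for nodal interpolation and $\mathcal A$ for the stiffness matrix, and identify finite element functions with their nodal values.

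The constants implied by $\lesssim$, $\simeq$ and $O(\cdot)$, and those denoted by $C$, depend on $p$ only. Operations are counted in exact real arithmetic.

By *the lattice* we mean the triangulation of the plane with vertices $\mathbf Z^2$ and edge directions $(1,0)$, $(0,1)$, $(1,1)$. We write $\|\cdot\|_D$ for the norm of $L^2(D)$.

**Lemma 2.1.** *For each $K$ there are affine coordinates $(x,y)$ in which its small triangles are lattice triangles, and numbers $\rho>0$, $0\le\beta\le\frac12$, $0<\varepsilon\le1$, $\mu\ge0$, with the following property. Put $\partial_s=\beta\partial_x+\partial_y$ and*

$$E_D(u)=\|\partial_su\|_D^2+\varepsilon\|\nabla u\|_D^2,\qquad A_D(u)=E_D(u)+\mu\|u\|_D^2.$$

*Then the contribution of $K$ to $a(u,u)$ is $\simeq\rho A_K(u)$.*

*Proof.* Map $K$ onto an equilateral triangle of side $n$. Let $\lambda_1\ge\lambda_2$ be the eigenvalues of the transformed tensor, and let $e$ be a unit eigenvector for $\lambda_1$. The second order part of the integrand is

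$$(\lambda_1-\lambda_2)|\partial_eu|^2+\lambda_2|\nabla u|^2\simeq\lambda_1\left(|\partial_eu|^2+\varepsilon|\nabla u|^2\right),\qquad\varepsilon=\lambda_2/\lambda_1.$$

The vector $e$ lies between two edge vectors $d_1,d_2$ which form an angle $\pi/3$. If $d_1$ is the nearer one, then $e$ is proportional to $(1-\beta)d_1+\beta d_2$ with $0\le\beta\le\frac12$. Choose coordinates in which $d_1=(0,1)$ and $d_2=(1,1)$. This last transformation has bounded distortion. □

Until Section 4 we work in one triangle $K$, in these coordinates. Let $\tau=\max(\beta,\sqrt\varepsilon)$, and let $L\ge1$ be the power of two for which

$$1\le\tau L<2.\tag{2.2}$$

The variable $t=x-\beta y$ satisfies $\partial_st=0$. We denote by $\mathcal P$ the polynomials in $t$ of degree at most $p$. They are reproduced by $I$.

Let $D$ be a union of lattice triangles and $v$ a finite element function on $D$. With $z$ running over the nodes,

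$$\|v\|_D^2\simeq\sum_{z\in D}v(z)^2,\qquad\|\nabla v\|_D\lesssim\|v\|_D.\tag{2.3}$$

The nodes of a lattice triangle lie on $p+1$ vertical lines, and $\partial_yv=0$ on the triangle exactly when the nodal values are constant along each of these lines. Hence $\|\partial_yv\|_D^2$ is equivalent to the sum of $(v(z)-v(z'))^2$ over the vertically adjacent nodes $z\sim z'$ of the triangles of $D$. From (2.2) and (2.3) we get, for $0<\ell\le L$,

$$E_D(v)+\ell^{-2}\|v\|_D^2\simeq\sum_{z\sim z'}(v(z)-v(z'))^2+\ell^{-2}\sum_zv(z)^2.\tag{2.4}$$

Next, let $|\theta|\le1$ and $|\nabla\theta|\lesssim M^{-1}$. On a triangle containing a point $z_0$ we have $I(\theta v)=\theta(z_0)v+I((\theta-\theta(z_0))v)$. Thus (2.3) gives

$$A_D(I(\theta v))\lesssim A_D(v)+M^{-2}\|v\|_D^2.\tag{2.5}$$

The following lemma shows the role of $L$. On a rectangle lower than $L$, each column may carry its own polynomial at little cost. At height $L$, neighboring columns are tied together.

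**Lemma 2.2.** *Let $D\subset K$ be a lattice rectangle of width $\lesssim1$ and height $H\lesssim L$. Assume that the width is $1$, or that $H\ge L$. If $u\in V$ and $q$ is the $L^2(D)$-projection of $u$ onto $\mathcal P$, then*

$$H^{-2}\|u-q\|_D^2+E_D(q)\lesssim E_D(u).\tag{2.6}$$

*Proof.* It suffices to estimate the first term, because $\varepsilon H^2\lesssim1$ and

$$E_D(q)=\varepsilon\|\nabla q\|_D^2\lesssim\varepsilon\|\nabla u\|_D^2+\varepsilon\|u-q\|_D^2.$$

Note that the values of $t$ on $D$ fill an interval of length $\lesssim1$.

Suppose first that the width is $1$. For a triangle $T\subset D$, let $q_T$ be the $L^2(T)$-projection of $u$ onto $\mathcal P$. The kernel of $\partial_s$ on the polynomials of degree at most $p$ is $\mathcal P$. Its dimension does not depend on $\beta$, and $\beta$ lies in a compact set. Hence $\|u-q_T\|_T\lesssim\|\partial_su\|_T$.

The $2H$ triangles of $D$ form a chain in which neighbors $T,T'$ share a horizontal or a diagonal edge. Along such an edge $t$ varies by at least $\frac12$. Since $u$ is continuous,

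$$\max_D|q_T-q_{T'}|\lesssim\|u-q_T\|_T+\|u-q_{T'}\|_{T'}.$$

Summation along the chain from a fixed triangle $T_0$ gives $\max_D|q_T-q_{T_0}|^2\lesssim HE_D(u)$. Therefore $\|u-q_{T_0}\|_D^2\lesssim H^2E_D(u)$.

Suppose next that $H\ge L$ and $\tau=\beta$. Let $q_j$ be the projections on the columns $D_j$ of width $1$. By the first case and (2.3), the $L^2$-norm of $q_j-q_{j+1}$ on the common side of $D_j$ and $D_{j+1}$ is $\lesssim HE_D(u)^{1/2}$. Along this side $t$ varies by $\beta H\ge1$, so the same bound holds for $\|q_j-q_{j+1}\|_D$. As there are only $O(1)$ columns, any one $q_j$ approximates $u$ as required.

Finally, let $H\ge L$ and $\tau=\sqrt\varepsilon$. Then $1+H^2\beta^2\le2H^2\varepsilon$. Poincaré's inequality for the mean value $\bar u$ gives

$$\|u-\bar u\|_D^2\lesssim\|\partial_xu\|_D^2+H^2\|\partial_yu\|_D^2\lesssim H^2E_D(u).\qquad\square$$

## 3. Local Splittings

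We use a Whitney decomposition of $K$. For a dyadic lattice square $Q$ of side $M\ge2$, let $Q'$ and $Q^*$ be the concentric squares of sides $2M$ and $\Gamma M$. Here $\Gamma\ge2$ is an integer depending only on $p$, which is fixed in the proof of Lemma 3.2.

Call $Q$ admissible if the concentric square of side $2\Gamma M$ lies in $K$. From now on, $Q$ runs over the maximal admissible squares. They have disjoint interiors. Since the parent of $Q$ is not admissible, every point of $Q^*$ has distance $\simeq M$ from $\partial K$. It follows that squares whose enlargements $Q^*$ meet have comparable sides, and that the $Q^*$ have bounded overlap. Moreover, there are $O(n/M)$ squares of side $M$, so

$$\sum_QM\lesssim n\log_22n,\qquad\sum_QM^2\le n^2.\tag{3.1}$$

Nodes and small triangles which are contained in no closed square $Q$ are called *rim nodes* and *rim triangles*. They lie within distance $O(1)$ of $\partial K$, so there are $O(n)$ of them.

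With the distance taken in the maximum norm, put

$$\tilde\theta_Q=\max\{0,\,1-2\operatorname{dist}(\cdot,Q)/M\},\qquad\theta_Q=\tilde\theta_Q\Big/\max\Big\{1,\sum_{Q_1}\tilde\theta_{Q_1}\Big\}.$$

Then $\theta_Q$ vanishes outside the interior of $Q'$, $|\nabla\theta_Q|\lesssim M^{-1}$, and $\sum_Q\theta_Q=1$ at all nodes other than rim nodes. For a finite element function $v$ on $Q'$ we define

$$R_Qv=I(\theta_Qv)\in V$$

and, with sums over the nodes of $Q'$,

$$\Lambda_Q(v)=\sum_{z\sim z'}(v(z)-v(z'))^2+(\ell^{-2}+\mu)\sum_zv(z)^2,\qquad\ell=\min(M,L).$$

The matrix of $\Lambda_Q$ consists of one tridiagonal block for each vertical line of nodes. By (2.3) and (2.4),

$$\Lambda_Q(v)\simeq A_{Q'}(v)+\ell^{-2}\|v\|_{Q'}^2.\tag{3.2}$$

We call $Q$ *short* if $M\le L$, and *long* otherwise. In each case we define a space $W_Q$ of dimension $O(M)$ on $Q'$.

*Short Squares.* Divide $Q'$ into columns $D_j=Q'\cap\{j\le x\le j+1\}$. Assign a node to $D_j$ if $j\le x<j+1$, and assign the nodes on the right side of $Q'$ to the last column. Let $W_Q$ consist of the finite element functions which, for each $j$, agree with some $q_j\in\mathcal P$ at the nodes assigned to $D_j$.

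**Lemma 3.1.** *If $Q$ is short and $u\in V$, then there is a $w\in W_Q$ with $\Lambda_Q(u-w)\lesssim A_{Q'}(u)$.*

*Proof.* Let $w$ be given by the $L^2(D_j)$-projections $q_j$ of $u$. By (2.3), $\|w\|_{Q'}\lesssim\|u\|_{Q'}$, which settles the term containing $\mu$. Lemma 2.2 gives

$$E_{D_j}(u-q_j)+M^{-2}\|u-q_j\|_{D_j}^2\lesssim E_{D_j}(u).$$

On the last column, $w=q_j$. On any other column $D_j$, the nodal values of $w-q_j$ vanish except on the right side. There they are the values of

$$r(y)=(q_{j+1}-q_j)(j+1-\beta y).$$

Since $r=(u-q_j)-(u-q_{j+1})$ on that side, we have $\int r^2dy\lesssim M^2E_{D_j\cup D_{j+1}}(u)$.

Now $r$ is a single polynomial of degree at most $p$ on an interval of length $2M$. Hence $\int(r')^2dy\lesssim M^{-2}\int r^2dy$, and (2.4) with $\ell=M$ gives

$$E_{D_j}(w-q_j)+M^{-2}\|w-q_j\|_{D_j}^2\lesssim E_{D_j\cup D_{j+1}}(u).$$

Sum over $j$ and use (3.2). □

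*Long Squares.* Let $\phi_i(t)$ be the B-spline of degree $p$ with knots $i,\dots,i+p+1$, normalized by $\sum_i\phi_i=1$. We use two standard facts. The map $\pi\mapsto\sum_i\pi_i\phi_i$ is a translation invariant bijection from the polynomial sequences of degree at most $p$ onto $\mathcal P$. The derivative of a spline has the first differences of its coefficients as B-spline coefficients of degree $p-1$.

Let $\mathcal I$ be the interval of those $i$ for which $\phi_i(t)$ does not vanish identically on $Q'$. It has $O(M)$ elements. Let $Y=[y_0,y_0+2M]$ be the range of $y$ on $Q'$, and put $y_l=y_0+lL$. We consider vectors $c(y)=(c_i(y))_{i\in\mathcal I}$ which are continuous on $Y$ and linear between the points $y_l$. Define

$$Z_Qc=I\Big(\sum_{i\in\mathcal I}c_i(y)\phi_i(t)\Big)\quad\text{on }Q'.$$

Let $W_Q$ be the image under $Z_Q$ of the vectors which do not depend on $y$.

With $\Delta$ denoting differences with respect to $i$, taken within $\mathcal I$, define a band matrix $J$ by

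$$c^tJc=L^{-2}|\Delta^{p+1}c|^2+\varepsilon|\Delta c|^2.$$

The first term represents the stiffness which the mesh adds across the strong direction. Put

$$F(c)=\int_Y(|c'|^2+c^tJc)\,dy,\qquad G_Q(c)=F(c)+(M^{-2}+\mu)\int_Y|c|^2dy.$$

**Lemma 3.2.** *Let $Q$ be long.*

(i) *For every $c$, we have $E_{Q'}(Z_Qc)\lesssim F(c)$ and $\|Z_Qc\|_{Q'}^2\lesssim\int_Y|c|^2dy$.*

(ii) *For every $u\in V$ there are $w\in W_Q$ and $c$ such that*

$$\Lambda_Q(u-w-Z_Qc)+G_Q(c)\lesssim A_{Q^*}(u).$$

*Proof.* (i) Divide $Q'$ into rectangles $D=[j,j+1]\times[y_l,y_{l+1}]$. On $D$ the variable $t$ varies by less than $3$, so at most $p+5$ consecutive B-splines are active there. Since $D$ contains $O(L)$ nodes, the second inequality follows from (2.3).

Let $F_D$ be the part of $F(c)$ which involves only these indices and the interval $[y_l,y_{l+1}]$. Then $\sum_DF_D\lesssim F(c)$. On the active indices, let $\pi$ be the least squares fit to $c(y_l)$ by a polynomial sequence of degree at most $p$. Let $\delta$ be the maximum of $|c_i(y)-\pi_i|$ over these indices and this interval. With all vectors restricted to the active indices,

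$$\delta^2\lesssim|\Delta^{p+1}c(y_l)|^2+|c(y_{l+1})-c(y_l)|^2\lesssim LF_D.$$

On $D$ we have $Z_Qc=q+Ie$, where $q=\sum\pi_i\phi_i\in\mathcal P$ and $e=\sum(c_i(y)-\pi_i)\phi_i(t)$. Here $|e|\le\delta$. Also $|\partial_ye|\lesssim\delta/L$, because $\beta<2/L$. Thus (2.4) with $\ell=L$ gives $E_D(Ie)\lesssim\delta^2/L\lesssim F_D$. Furthermore,

$$E_D(q)\lesssim\varepsilon L|\Delta\pi|^2\lesssim\varepsilon L\left(|\Delta c(y_l)|^2+\delta^2\right)\lesssim F_D,$$

since $\varepsilon L^2<4$. Summation over $D$ proves (i).

(ii) For $i\in\mathcal I$ and $0\le l\le2M/L$, put

$$D_{il}=[j,j+1]\times[y_l,y_l+L],\qquad j=\lfloor i+\beta y_l\rfloor.$$

On this rectangle $|t-i|\le3$. Let $q_{il}$ be the $L^2(D_{il})$-projection of $u$ onto $\mathcal P$, and let $\hat c_i(y_l)$ be the coefficient of $\phi_i$ in the B-spline expansion of $q_{il}$. This defines $\hat c$. By equivalence of norms on $\mathcal P$, the $i$th coefficient of any $q\in\mathcal P$ is $\lesssim L^{-1/2}\|q\|_{D_{il}}$ in absolute value.

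For $i\in\mathcal I$ and $l<2M/L$, choose a lattice rectangle $\hat D=\hat D_{il}$ of width $O(1)$ and with $y$-range $[y_l,y_l+2L]$. We require it to contain the rectangles $D_{i'l'}$ with

$$|i'-i|\le p+5,\qquad l'\in\{l,l+1\},\tag{3.3}$$

and also those rectangles $D$ of part (i) with bottom $y_l$ on which $\phi_i$ is active. The $\hat D_{il}$ have bounded overlap and lie within distance $M+O(1)$ of $Q'$, with constants which do not depend on $\Gamma$. We fix $\Gamma$ so that they all lie in $Q^*$. In particular,

$$\int_Y|\hat c|^2dy\lesssim\|u\|_{Q^*}^2.\tag{3.4}$$

Let $\hat q=\sum\hat\pi_k\phi_k$ be the $L^2(\hat D)$-projection of $u$ onto $\mathcal P$. For the indices (3.3), $q_{i'l'}-\hat q$ is the projection of $u-\hat q$ on $D_{i'l'}$. Lemma 2.2 therefore gives

$$|\hat c_{i'}(y_{l'})-\hat\pi_{i'}|^2\lesssim L^{-1}\|u-\hat q\|_{\hat D}^2\lesssim LE_{\hat D}(u),\tag{3.5}$$

and also

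$$\varepsilon L|\hat\pi_{i+1}-\hat\pi_i|^2\lesssim E_{\hat D}(\hat q)\lesssim E_{\hat D}(u).$$

The sequence $\hat\pi$ does not depend on $l'$ and is annihilated by $\Delta^{p+1}$. Hence the terms of $F(\hat c)$ with first index $i$, integrated over $[y_l,y_{l+1}]$, are $\lesssim E_{\hat D}(u)$. On the rectangles $D$ just mentioned, comparison with $\hat q$ and (3.5) give $\|u-Z_Q\hat c\|_D^2\lesssim L^2E_{\hat D}(u)$. By summation,

$$F(\hat c)+L^{-2}\|u-Z_Q\hat c\|_{Q'}^2\lesssim E_{Q^*}(u).\tag{3.6}$$

From (3.2), (3.4), (3.6) and part (i) we obtain $\Lambda_Q(u-Z_Q\hat c)\lesssim A_{Q^*}(u)$.

Let $\bar c$ be the mean of $\hat c$ over $Y$, and put $w=Z_Q\bar c$ and $c=\hat c-\bar c$. Since $J$ does not depend on $y$, we have $F(c)\le F(\hat c)$. Likewise $\int|c|^2\le\int|\hat c|^2$, and Poincaré's inequality gives $M^{-2}\int|c|^2\lesssim\int|\hat c'|^2$. Thus $G_Q(c)\lesssim A_{Q^*}(u)$. □

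The form $G_Q$ is separable, and we treat it by the tensor product technique of [8]. The continuous piecewise linear functions on a uniform dyadic partition of $Y$ have a prewavelet basis $\{\psi_\lambda\}$ with the following properties [6], [8]. There are lengths $\ell_\lambda$, the mesh sizes of the corresponding levels, such that for $g=\sum g_\lambda\psi_\lambda$,

$$\int_Yg^2\simeq\sum g_\lambda^2,\qquad\int_Y\left((g')^2+M^{-2}g^2\right)\simeq\sum\ell_\lambda^{-2}g_\lambda^2,$$

with absolute constants. The transformation to nodal values, and its transpose, have linear cost.

Expand $c=\sum c_\lambda\psi_\lambda$ and apply these relations to the components of $c$ in an orthonormal eigenbasis of $J$. This gives

$$G_Q(c)\simeq\tilde G_Q(c):=\sum_\lambda c_\lambda^t\left(J+(\ell_\lambda^{-2}+\mu)\mathrm{Id}\right)c_\lambda.\tag{3.7}$$

The eigenbasis is not needed in the computation.

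## 4. The Two-Level Preconditioning

We now let $Q$ run over the squares of all coarse triangles, and write $\rho_Q$ for the number $\rho$ of the triangle containing $Q$. The coarse space is

$$V_0=\operatorname{span}\{\text{nodal basis functions of }V\text{ at rim nodes}\}+\sum_QR_QW_Q.$$

It has full resolution along the coarse edges. In this respect it resembles the boundary concentrated spaces of [9], but here full resolution is also kept across the strong direction.

We use the following *generators* of $V_0$:

(a) the nodal basis functions at rim nodes;

(b) for a short square, the functions $R_Qw$, where $w=(t-j+\beta y_0)^k$ at the nodes assigned to one column $D_j$ and $w=0$ at the other nodes; here $0\le k\le p$, and $y_0$ is the bottom of $Q'$;

(c) for a long square, the functions $I(\theta_Q\phi_i(t))$, $i\in\mathcal I$.

Let $R_0$ be the matrix whose columns are the generators, and put $\mathcal A_0=R_0^t\mathcal AR_0$. The generators need not be independent. For any generalized inverse $\mathcal A_0^-$, the matrix $R_0\mathcal A_0^-R_0^t$ is the Galerkin solution operator in $V_0$.

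Using the same symbols for forms and their matrices, we define

$$\mathcal C^{-1}=R_0\mathcal A_0^-R_0^t+\sum_Q\rho_Q^{-1}R_Q\left(\Lambda_Q^{-1}+Z_Q\tilde G_Q^{-1}Z_Q^t\right)R_Q^t.\tag{4.1}$$

Here and below, terms containing $Z_Q$ or $\tilde G_Q$ are omitted for short squares.

**Theorem 4.1.** *For every $p\ge1$ there is a number $C(p)$ such that, for every problem (2.1) with coefficients constant on the coarse triangles, and for every $n\ge1$, the matrix (4.1) is symmetric and positive definite and*

$$\kappa(\mathcal C^{-1}\mathcal A)\le C(p).$$

*Proof.* Consider decompositions

$$u=u_0+\sum_QR_Q(v_Q+Z_Qc_Q),\qquad u_0\in V_0,\tag{4.2}$$

and put

$$\Sigma=\sum_Q\rho_Q\left(\Lambda_Q(v_Q)+\tilde G_Q(c_Q)\right).$$

We use the standard identity for additive methods [16, Chapter 2]. If every $u\in V$ has a decomposition (4.2), then (4.1) is positive definite, and $u^t\mathcal Cu$ is the minimum of $a(u_0,u_0)+\Sigma$ over all such decompositions.

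By (2.5) and (3.2), $A_K(R_Qv_Q)\lesssim\Lambda_Q(v_Q)$. By (2.5), Lemma 3.2(i) and (3.7), $A_K(R_QZ_Qc_Q)\lesssim\tilde G_Q(c_Q)$. Each $Q'$ lies inside one coarse triangle, and these squares have bounded overlap. Hence every decomposition satisfies

$$a(u-u_0,u-u_0)\lesssim\Sigma.\tag{4.3}$$

In particular, $a(u,u)\lesssim a(u_0,u_0)+\Sigma$.

Conversely, let $u\in V$ be given. Lemmas 3.1 and 3.2(ii) provide splittings $u=w_Q+v_Q+Z_Qc_Q$ on $Q'$, with $w_Q\in W_Q$. Because the $Q^*$ have bounded overlap, these splittings satisfy $\Sigma\lesssim a(u,u)$. Define $u_0$ by (4.2). Then

$$u_0=I\Big(\Big(1-\sum_Q\theta_Q\Big)u\Big)+\sum_QR_Qw_Q\in V_0.$$

By (4.3), $a(u_0,u_0)\lesssim a(u,u)+\Sigma\lesssim a(u,u)$. Therefore $u^t\mathcal Cu\simeq a(u,u)$. □

No quantities from different coarse triangles were compared in this proof. This is why the jumps and the shapes do not enter.

## 5. Work Estimates

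We need two results on planar graphs.

The first is the separator theorem [14]. In a planar graph with $k$ vertices and nonnegative vertex weights, one can find in $O(k)$ time a set of $O(\sqrt k)$ vertices whose removal leaves two mutually nonadjacent parts, each with at most two thirds of the total weight.

The second is generalized nested dissection [13]. Suppose that a class of graphs is closed under taking subgraphs and has such separators for unit weights. For a matrix of order $k$ whose graph is in the class, one can find in $O(k\log k)$ time an ordering in which symmetric elimination has fill $O(k\log k)$ and costs $O(k^{3/2})$ operations.

**Theorem 5.1.** *Let $N=N_0n^2$ and $N_c=N_0n\log_22n$. The preconditioner (4.1) can be set up in $O(N+N_c^{3/2})$ operations. Its storage and the cost of one application are $O(N+N_c\log N_c)$.*

*In particular, if $n\ge N_0(\log_22n)^3$, the preconditioned conjugate gradient method reduces the energy norm of the error by a factor $\delta\le\frac12$ in $O(N\log(1/\delta))$ operations, setup included, with storage $O(N)$. All constants depend on $p$ only.*

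*Proof.* On a square of side $M$, multiplication by $R_Q$, $Z_Q$ or their transposes costs $O(M^2)$ operations. So do the tridiagonal systems for $\Lambda_Q$. By (3.7), a system with $\tilde G_Q$ requires wavelet transformations and $2M/L+1$ band systems of order $O(M)$ and half bandwidth $p+1$. This again costs $O(M^2)$. By (3.1), the total for all squares is $O(N)$.

There are $O(N_c)$ generators, and only $O(1)$ of them are nonzero on a given small triangle. Hence $R_0$ has $O(N)$ entries, and $\mathcal A_0$ is assembled in $O(N)$ operations. It remains to factorize $\mathcal A_0$.

Divide $\Omega$ into convex *cells*: the rim triangles, and those sets $Q\cap\{k\le t\le k+1\}$, $k\in\mathbf Z$, which have positive area. Join two cells if they share a boundary segment. Add one vertex for each coarse mesh vertex, joined to the rim triangles around it. The resulting graph $\mathcal G$ is planar.

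A generator of type (b) or (c) vanishes outside a convex set

$$Q'\cap\{|t-t_0|<C\}.\tag{5.1}$$

For type (c) we may take $t_0=i$. For type (b) we may take $t_0=j-\beta y_0$, because $\beta M\le\beta L<2$.

Associate with such a generator the cells which meet (5.1) in positive area. Associate with a generator of type (a) the cells which meet its support in positive area, unless its node is a coarse mesh vertex. In that case associate with it only the added vertex.

The set associated with each generator is connected in $\mathcal G$. It has $O(1)$ elements, since $Q'$ meets $O(1)$ squares, all with the same function $t$, and meets rim triangles only if $M=O(1)$. For the same reasons, and because the values $t_0$ for a given square have unit spacing, every vertex of $\mathcal G$ belongs to $O(1)$ of these sets. An entry of $\mathcal A_0$ can be nonzero only if the two corresponding sets intersect or are adjacent.

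Now take any $k$ generators. Their sets span a planar subgraph with $O(k)$ vertices. Place a unit weight on one vertex of each set, and apply the separator theorem. Remove the $O(\sqrt k)$ generators whose sets meet the separator. Each remaining set is connected, so it lies in one of the two parts. Generators in different parts are not coupled by $\mathcal A_0$.

Thus every subgraph of the graph of $\mathcal A_0$ has the required separators, and generalized nested dissection applies. As $\mathcal A_0$ is positive semidefinite, a zero pivot has a zero row and is skipped. This yields a generalized inverse at the stated cost.

If $n\ge N_0(\log_22n)^3$, then $N_c^{3/2}\le N$. The last assertion now follows from Theorem 4.1. □

If instead $n<N_0(\log_22n)^3$, then $\log2n\lesssim\log2N_0$ and $N_c\lesssim N_0^2\log^42N_0$. For all $n$, the cost of the setup and of one iteration is therefore

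$$O(N+N_0^3\log^62N_0).\tag{5.2}$$

The coarse mesh thus contributes only an additive term.

## 6. The Cost of the Coarse Mesh

One may ask whether the second term in (5.2) could be made almost linear in $N_0$. We show that the case $n=1$, $\mathbf a=\mathrm{Id}$, $b=0$ already contains dense linear algebra. The idea of encoding general systems in structured ones is that of Kyng and Zhang [12], who treated trusses, among other classes, without requiring planarity. The crossing used below is the linear version of the classical crossover for planar circuits [7].

**Theorem 6.1.** *Fix $p\ge1$. Let $B$ be a real $m\times m$ matrix with singular values in a given interval $[\sigma,1]$, $\sigma>0$, and let $0<\delta\le\frac12$. In $O(m^2)$ operations one can construct a square with triangular holes, a triangulation of it, $m$ of its vertices, and a number $\omega_0>0$, with the following properties. There are $O(m^2)$ triangles, and all their angles are at least $(\sigma\delta/m)^C$. The Schur complement $S$ onto the $m$ vertices of the degree $p$ stiffness matrix for the Dirichlet Laplacian satisfies*

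$$(1-\delta)\,\omega_0B^tB\le S\le(1+\delta)\,\omega_0B^tB.\tag{6.1}$$

*Proof.* We first describe a plane system of linear relations, and then realize it by flat triangles.

*Levers.* A *lever* is a segment with $p+2$ marked points, including its ends. It imposes the relation that the values at these points be those of a polynomial of degree at most $p$. This is one linear equation, the vanishing of a divided difference, and all its coefficients are nonzero. Some marked points are *pins*, where the value is zero. The others are *terminals*.

A lever with pins $s_1,\dots,s_p$ and terminals $z,z'$ imposes

$$u(z')=u(z)\prod_k\frac{z'-s_k}{z-s_k}.$$

If the terminals are the ends, any factor of sign $(-1)^p$ can be obtained. The other sign is obtained by prolonging the segment slightly beyond $z'$ and placing one pin at the new end. Hence a polygonal arc with at least two bends can be made into a *wire*, that is, a chain of levers which multiplies by any prescribed nonzero number.

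A lever with $p-1$ pins has three terminals. By attaching three wires to it we can impose any relation with three nonzero coefficients.

*The array.* Take a unit square. Denote the values at the midpoints of its top, left, bottom and right sides by $\xi,\zeta,\xi',\zeta'$, and the value at its center by $\chi$. In the upper left, lower left and upper right quarters, respectively, impose

$$\chi=\zeta+\xi,\qquad\xi'=\chi-\zeta,\qquad\zeta'=\chi-(1-\alpha)\xi.$$

The three points involved in each relation lie on the boundary of its quarter, so no levers need cross. Together the relations give

$$\xi'=\xi,\qquad\zeta'=\zeta+\alpha\xi.\tag{6.2}$$

Fix one such drawing for $\alpha=0$, in which levers meet only at terminals and no point is interior to two levers. At every pin cut out a small triangular hole which touches the levers only at that pin. Triangulate the rest, respecting the levers and using no vertices other than the marked points, the corners of the holes and the corners of the square.

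There is an $\alpha_0>0$ such that every $|\alpha|\le\alpha_0$ is obtained by a small displacement of one pin along its lever. The displacement is a rational function of $\alpha$, and the angles of the triangulation stay bounded below.

Form an $m\times m$ array of these squares, with $\alpha=\alpha_0B_{ij}$ in position $(i,j)$. Surround it by one layer of unit squares, triangulated in the same way and with their side midpoints as vertices. In this layer, attach to the left and right ends of each row a lever with one terminal and $p+1$ pins. The levers on the right are congruent and are called *springs*. All other levers are called *rigid*.

The $m$ distinguished vertices are the terminals at the top of the array. If their values form the vector $\xi$ and all rigid relations hold, then by (6.2) the values at the right ends form the vector $\zeta=\alpha_0B\xi$.

*Opening the levers.* In coordinates in which a lever is $[0,1]\times\{0\}$, split each interior marked point $(s,0)$ into two vertices $(s,\pm d\,s(1-s))$. Each of them keeps the triangles on its own side. Triangulate the resulting convex lens by a fan from $(0,0)$. For small $d$ this gives a conforming triangulation. The angles in the lens are $\gtrsim d$, and the old angles remain bounded below.

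After rescaling the normal coordinate by $d$, the Dirichlet integral over the lens is

$$d^{-1}P_0(u)+dP_1(u).$$

Here $P_0$ and $P_1$ are bounded nonnegative forms in the nodal values, and neither depends on $d$. The form $P_0$ is the integral of the squared normal derivative.

No edge of the fan is normal to the lever. Hence $P_0(u)=0$ exactly when $u$ is one polynomial in $s$ of degree at most $p$ on the whole lens. By compactness of the set of pin positions, $P_0(u)$ is uniformly equivalent to the squared distance of the nodal values from this kernel. In particular, the residual of the lever relation is $\lesssim P_0(u)^{1/2}$. For a spring with terminal value $\zeta_i$, the minimum of $P_0$ is $c_0\zeta_i^2$, with a constant $c_0>0$.

Take $d=\eta^2$ for the rigid levers and $d=\eta$ for the springs. Let $P_r$ and $P_s$ be the sums of $P_0$ over these two groups. Then

$$u^t\mathcal Au=\eta^{-2}P_r(u)+\eta^{-1}P_s(u)+P(u),\qquad0\le P(u)\lesssim|u|^2.\tag{6.3}$$

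Put $\omega_0=c_0\alpha_0^2/\eta$. Recall that $\xi^tS\xi$ is the minimum of (6.3) for given $\xi$.

For the upper bound, satisfy all rigid relations, take the corresponding polynomial on each rigid lens, minimize $P_0$ on each spring, and set the remaining nodal values to zero. The rows of $B$ have length at most one, so all nodal values are $O(|\xi|)$. Thus

$$\xi^tS\xi\le\omega_0|B\xi|^2+Cm^2|\xi|^2\le\omega_0(1+C\eta m^2\sigma^{-2})|B\xi|^2.$$

For the lower bound, let $u$ be arbitrary with the given values $\xi$. In each square the equations (6.2) hold up to an error, and the sum of the squares of these errors is $\lesssim P_r(u)$. The errors are passed along rows and columns with factor one. Each of them therefore enters each $\zeta_i$ with a bounded coefficient, and so $|\zeta-\alpha_0B\xi|^2\lesssim m^3P_r(u)$. Consequently

$$u^t\mathcal Au\ge\frac{|\zeta-\alpha_0B\xi|^2}{C\eta^2m^3}+\frac{c_0}{\eta}|\zeta|^2\ge\frac{\omega_0|B\xi|^2}{1+Cc_0\eta m^3}.$$

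Taking for $\eta$ a sufficiently small constant multiple of $\delta\sigma^2/m^3$ proves (6.1) and the bound on the angles. □

To solve $B\xi=g$, place the load $\omega_0B^tg$ at the $m$ vertices. By (6.1), the values $\xi$ of the exact finite element solution satisfy $|B\xi-g|\le2\delta|g|$. The values $\tilde\xi$ of an approximation with relative energy error $\delta$ satisfy $\|\tilde\xi-\xi\|_S\le\delta\|\xi\|_S$, and hence $|B\tilde\xi-g|\le4\delta|g|$. We obtain the following.

**Corollary 6.2.** *Suppose that, for some $p$ and some $\nu\ge1$, the degree $p$ Dirichlet Poisson equations on every triangulated polygon with holes can be solved, for every load vector, to relative energy accuracy $\delta$ in $N^\nu\log^{O(1)}(N/(\delta\theta_{\min}))$ operations. Here $N$ is the number of triangles and $\theta_{\min}$ is the smallest angle. Then dense systems of order $m$ with singular values in $[\sigma,1]$ can be solved to relative residual $\delta$ in $m^{2\nu}\log^{O(1)}(m/(\sigma\delta))$ operations.*

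## 7. Conclusions and Comparisons

For plane problems with coefficients constant on the triangles of a fixed coarse mesh, the aim of [1] can be reached for every degree. The cost per unknown of reducing the error by a fixed factor stays bounded under uniform refinement, and for all sufficiently fine meshes the bound depends on $p$ alone. By spectral equivalence the same holds for variable coefficients which lie, as quadratic forms, between fixed multiples of such piecewise constant ones. The bound then depends on the ratio of these multiples as well.

For $p=1$ the methods of [2]–[4] have the advantage of a smaller coarse problem, of order $N_0$ instead of $N_c$. Our contribution is the case $p\ge2$. Nested dissection applied to the whole mesh is also independent of coefficients and shapes, but it needs $O(N^{3/2})$ operations and $O(N\log N)$ storage. In (4.1) it is applied to only $O(\sqrt{N_0N}\log2n)$ unknowns.

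Corollary 6.2 is a reduction and not an unconditional lower bound. It shows that the shape assumption in [5] cannot be dropped for general plane polygons unless dense systems can be solved at almost quadratic cost. The construction uses holes, and it does not decide the case of Poisson's equation on arbitrary triangulations of a convex polygon.

We have not tracked the dependence of the constants on $p$, analyzed rounding errors, or made numerical tests. We do not claim that the power of $N_0$ in (5.2) is best possible. The separator argument of Section 5 is restricted to the plane, and the corresponding problem for tetrahedra of arbitrary degree is not settled here.

## References

1. O. Axelsson & I. Gustafsson, "Preconditioning and two-level multigrid methods of arbitrary degree of approximation," *Math. Comp.*, v. 40, 1983, pp. 219–242.
2. O. Axelsson & S. Margenov, "On multilevel preconditioners which are optimal with respect to both problem and discretization parameters," *Comput. Methods Appl. Math.*, v. 3, 2003, pp. 6–22.
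3. O. Axelsson & A. Padiy, "On the additive version of the algebraic multilevel iteration method for anisotropic elliptic problems," *SIAM J. Sci. Comput.*, v. 20, 1999, pp. 1807–1830.
4. O. Axelsson & P. S. Vassilevski, "Algebraic multilevel preconditioning methods, II," *SIAM J. Numer. Anal.*, v. 27, 1990, pp. 1569–1590.
5. E. G. Boman, B. Hendrickson & S. Vavasis, "Solving elliptic finite element systems in near-linear time with support preconditioners," *SIAM J. Numer. Anal.*, v. 46, 2008, pp. 3264–3284.
6. C. K. Chui & E. Quak, "Wavelets on a bounded interval," *Numerical Methods in Approximation Theory*, v. 9, Birkhäuser, Basel, 1992, pp. 53–75.
7. L. M. Goldschlager, "The monotone and planar circuit value problems are log space complete for P," *SIGACT News*, v. 9, 1977, pp. 25–29.
8. M. Griebel & P. Oswald, "Tensor product type subspace splittings and multilevel iterative methods for anisotropic problems," *Adv. Comput. Math.*, v. 4, 1995, pp. 171–206.
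9. B. N. Khoromskij & J. M. Melenk, "Boundary concentrated finite element methods," *SIAM J. Numer. Anal.*, v. 41, 2003, pp. 1–36.
10. J. Kraus, M. Lymbery & S. Margenov, "On the robustness of two-level preconditioners for quadratic FE orthotropic elliptic problems," *Large-Scale Scientific Computing*, Springer, Berlin, 2012.
11. J. Kraus, M. Lymbery & S. Margenov, "Robust multilevel methods for quadratic finite element anisotropic elliptic problems," *Numer. Linear Algebra Appl.*, v. 21, 2014, pp. 375–398.
12. R. Kyng & P. Zhang, "Hardness results for structured linear systems," *Proc. 58th IEEE Symposium on Foundations of Computer Science*, 2017; arXiv:1705.02944.
13. R. J. Lipton, D. J. Rose & R. E. Tarjan, "Generalized nested dissection," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 346–358.
14. R. J. Lipton & R. E. Tarjan, "A separator theorem for planar graphs," *SIAM J. Appl. Math.*, v. 36, 1979, pp. 177–189.
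15. J. F. Maitre & F. Musy, "The contraction number of a class of two-level methods; an exact evaluation for some finite element subspaces and model problems," *Multigrid Methods*, Lecture Notes in Math., v. 960, Springer, Berlin, 1982, pp. 535–544.
16. A. Toselli & O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, Berlin, 2005.
17. G. Yu, J. Xu & L. Zikatanov, "Analysis of two-level method for anisotropic diffusion equations on aligned and non-aligned grids," arXiv:1105.1173, 2011.
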